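\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\cF{\mathcal{F}}
\newcommand\cK{\mathcal{K}}
\newcommand\cO{\mathcal{O}}
\newcommand\cT{\mathcal{T}}
\newcommand\cW{\mathcal{W}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\bD{\mathbb{D}}
\newcommand\bE{\mathbb{E}}
\newcommand\bG{\mathbb{G}}
\newcommand\bP{\mathbb{P}}
\newcommand\bQ{\mathbb{Q}}
\newcommand\bR{\mathbb{R}}
\newcommand\ud{\mathrm{d}}
\newcommand\Adm{\mathrm{Adm}}
\newcommand\proj{\operatorname{proj}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}
\newcommand\Sig{\boldsymbol{\Sigma}^1_2}
\newcommand\Del{\boldsymbol{\Delta}^1_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
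\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[DPP for singular control: infinite versus finite fuel]{The role of continuity in dynamic programming for singular control with discretionary stopping: infinite versus finite fuel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 49L20, 60G40, 03E15}
\keywords{dynamic programming principle, singular control, discretionary stopping, exit time, measurable selection}

\begin{document}

\begin{abstract}
We study the dynamic programming principle (DPP) for a diffusion steered by a classical control and by a singular control acting in all directions. The problem ends at the earliest of a chosen stopping time, a fixed maturity and the exit time from a Borel set. All data are Borel, and the reward of each strategy is assumed to be well defined, with integrable negative part.

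When fuel is unlimited and its consumption does not enter the data, we prove the DPP at all stopping times with no further hypothesis. This removes the continuity, measurability, convergence and well-posedness assumptions from a theorem of De Angelis and Milazzo. With finite fuel we prove the DPP if the domain is closed, or if the state equation is well posed and a one-sided form of their continuity assumption holds. These conditions cannot simply be dropped. The DPP holds for all finite-fuel problems with a Borel value function if and only if every $\Del$ set of reals is Lebesgue measurable, a statement independent of ZFC. The necessity is already seen with Lipschitz coefficients and an open half-space.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the dynamic programming principle (DPP) for the problem
\[
v=\sup_{\tau,\alpha,\xi}J(\tau,\alpha,\xi),
\]
in which an agent acts on a diffusion $X$ through a classical control $\alpha$ and a left-continuous control $\xi$ of bounded variation, and selects a stopping time $\tau$. Rewards are collected until $\tau$, a maturity $T$, or the first exit of the state from a Borel set $\cO$, whichever comes first. The variation of $\xi$ is the fuel spent by the agent, and its supply may be finite or infinite.

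De Angelis and Milazzo \cite{DM} proved the DPP for this problem in the strong formulation, extending work on singular control by Haussmann and Suo \cite{HS} and Ma and Yong \cite{MY} (see also Atar and Budhiraja \cite{AB}). Besides an integrability condition, their main results \cite[Theorems 4.4 and 4.5]{DM} have four hypotheses. The state equation must be well posed for every control, $J$ must be continuous in the initial state uniformly over controls, $v$ must be Borel and finite, and the expectations appearing in the DPP must converge along increasing sequences of stopping times. The continuity requirement is severe in an exit problem. On the boundary of $\cO$ it forces all controls to have the same reward.

We determine which of these hypotheses are needed, and the answer depends on the fuel. With infinite fuel, none of the four is needed (Theorem \ref{thm:inf}). With finite fuel, none is needed if $\cO$ is closed. For a general Borel set $\cO$, well-posedness and one-sided continuity suffice (Theorem \ref{thm:fin}). If continuity is deleted, however, the finite-fuel DPP of \cite{DM} at deterministic times becomes equivalent to Lebesgue measurability of all $\Del$ sets (Theorem \ref{thm:zfc}). It can then be neither proved nor refuted in ZFC, provided ZFC is consistent. Throughout, $\xi$ may act in every direction. Remark \ref{rem:dir} says what survives when directions are restricted.

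There are two established ways to avoid continuity of the value function. The weak DPP of Bouchard and Touzi \cite{BT} replaces $v$ by semicontinuous envelopes or test functions. Dumitrescu, Quenez and Sulem \cite{DQS} develop it for mixed control and stopping, and Rokhlin \cite{Ro} uses its covering argument to obtain an exact DPP for exit problems with lower semicontinuous objective. The other way is measurable selection on analytic sets, as in Bertsekas and Shreve \cite{BS}, Soner and Touzi \cite{ST}, El Karoui and Tan \cite{ET}, Nutz and van Handel \cite{NvH} and Djete, Possama\"i and Tan \cite{DPT}. Fayvisovich and \v{Z}itkovi\'c \cite{FZ} apply it to the monotone follower in the weak formulation, and Carmona and Cui \cite{CC} verify pasting and selection hypotheses in a specific singular control model. Our treatment of closed domains is an adaptation of this second method.

That method requires the reward to be a Borel, or at least upper semianalytic, function of the path. In the present problem it need not be, even when $\cO$ is an open half-line (Remark \ref{rem:nonborel}). Our proof for general domains therefore selects controls differently. A strategy that does not end at once is summarised by the position reached after its initial jump and by the reward expected after that jump. Conditioning the strategy at a slightly later time hardly changes this summary. It follows that, up to arbitrarily small errors, all summaries at all starting times come from conditioning countably many strategies. A change of the initial jump then makes these strategies available from other starting points. Comparing starting points by an initial jump is classical in singular control (see, e.g., \cite{HS}), and countable covers by half-open time intervals appear in \cite{BT,Ro}. There the intervals come from semicontinuity of the objective, whereas here they come from conditioning.

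It is known that set theory intervenes in dynamic programming beyond the analytic level. Nutz and van Handel \cite[Section 5.3]{NvH} use this to show that conditional sublinear expectations cannot in general be defined on a linear space containing the bounded Borel functions. Yu \cite{Yu} and Carassus and Ferhoune \cite{CF} assume determinacy axioms to obtain selectors. In our example all data are Borel, there is a single controller, and the obstruction is created by the exit time. We have not found Theorem \ref{thm:inf}, Theorem \ref{thm:fin}(ii) or Theorem \ref{thm:zfc} in the literature.

Section \ref{sec:not} fixes notation and lists the facts from descriptive set theory that we use. The problem is posed in Section \ref{sec:prob} and the results are stated in Section \ref{sec:main}. Section \ref{sec:paste} deals with conditioning and pasting of strategies. The positive results are proved in Section \ref{sec:dpp} and the counterexample is given in Section \ref{sec:ex}. Routine measurability statements are proved in the appendix.

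\section{Notation and terminology}\label{sec:not}

We work in ZFC and mention any additional axiom explicitly. Results of \cite{DM} are numbered as in the arXiv version.

\begin{itemize}
\item[\bf(a)] We fix $T>0$, $p>0$ and dimensions $d,d',l$, and set $\bD=(\bQ\cap[0,T])\cup\{T\}$. For $h\in\bR^d$, $|h|_1=\sum_i|h^i|$, and $h^\pm$ are the componentwise positive and negative parts. The supremum of the empty set is $-\infty$.\smallskip

\item[\bf(b)] $\bG$ is the space of left-continuous paths $[0,T]\to\bR^d$ with right limits. Time reversal identifies it with the Skorokhod space, so it is Polish and its Borel sets are generated by evaluations. If $\xi\in\bG$ has bounded variation and $\xi_0=0$, then $\xi=\xi^+-\xi^-$ is its minimal Jordan decomposition, $V_s(\xi)=|\xi^+_s|_1+|\xi^-_s|_1$, and $\ud\xi^\pm([a,b))=\xi^\pm_b-\xi^\pm_a$.\smallskip

\item[\bf(c)] $\Omega$ is the space of continuous paths $[0,\infty)\to\bR^{d'}$ starting at $0$, and $\bP$ is Wiener measure. For a problem starting at time $t$ we put $W_s(\omega)=\omega_{s-t}$. The augmented filtration of $W$ is $(\cF^t_s)_{s\ge t}$, and $\cT_t$ is the set of its stopping times with values in $[t,T]$. This filtration is right-continuous and $\cF^t_t$ is trivial. We write $(\omega\otimes_r\omega')_s=\omega_{s\wedge r}+\omega'_{(s-r)^+}$.\smallskip

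\item[\bf(d)] For a Polish space $E$, the spaces $L^0(\Omega;E)$ and $L^0([0,T];E)$ carry the Polish topology of convergence in measure. By Lemma \ref{lem:L0} there is a jointly Borel evaluation map $e$ such that $e(\varphi,\cdot)$ represents the class $\varphi$.\smallskip

\item[\bf(e)] A subset of a Polish space is \emph{analytic} if it is a projection of a Borel set, and \emph{coanalytic} if its complement is analytic. It is $\Sig$ if it is a projection of a coanalytic set, and $\Del$ if both it and its complement are $\Sig$. A partial map is \emph{universally measurable} if the preimages of Borel sets are. Such maps are stable under composition \cite[Proposition 7.44]{BS}. A \emph{uniformisation} of $A\subseteq E\times E'$ is a map defined on the projection $\proj A\subseteq E$ whose graph lies in $A$.
\end{itemize}

The following facts can be found in \cite{Ke}, at the places indicated.
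\begin{itemize}
\item[(D1)] Analytic sets are universally measurable (21.10). If $A\subseteq E\times\Omega$ is analytic, so is $\{a:\bP(A_a)>q\}$ for every $q$ (29.26).
\item[(D2)] An analytic set has a universally measurable uniformisation (Jankov--von Neumann, 18.1). A $\sigma$-compact set has a Borel one (18.18).
\item[(D3)] The class $\Sig$ is stable under countable unions and intersections, projections and Borel preimages, and it contains the $\sigma$-algebra generated by the analytic sets (37.1). A $\Sig$ set has a uniformisation with $\Sig$ graph (Novikov--Kond\^o, 36.14 and 38.7).
\item[(D4)] If all $\Sig$ subsets of $\bR$ are Lebesgue measurable, then all $\Sig$ subsets of Polish spaces are universally measurable. The same holds for $\Del$. This follows from the isomorphism theorem for measures (17.41).
\item[(D5)] If $\Lambda\subseteq E$ is coanalytic, there are sets $Q_a\subseteq\bQ\cap(0,1)$, with $\{a:q\in Q_a\}$ Borel for every $q$, such that $a\in\Lambda$ if and only if $Q_a$ contains no strictly increasing infinite sequence. This is the Lusin--Sierpi\'nski theorem (27.12), after an order-reversing embedding of countable linear orders in $\bQ\cap(0,1)$.
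\end{itemize}

\section{Problem formulation}\label{sec:prob}

Let $\bar z\in[0,\infty]$ be the total fuel, let $I=[0,\bar z]\cap\bR$, and let $S=[0,T]\times\bR^d\times I$. A generic point of $S$ is $y=(t,x,z)$, where $z$ is the fuel already spent. We are given a nonempty Borel set $\cK\subseteq\bR^l$, a Borel set $\cO\subseteq\bR^d\times I$ and Borel functions
\begin{gather*}
(\mu,\sigma):[0,T]\times\bR^d\times\cK\to\bR^d\times\bR^{d\times d'},\qquad c_\pm:[0,T]\times\bR^d\to\bR^d,\\
f:S\times\cK\to\bR,\qquad g_1,g_2:S\to\bR.
\end{gather*}
As in \cite{DM}, a \emph{finite-fuel problem} is one with $\bar z<\infty$. An \emph{infinite-fuel problem} is one with $\bar z=\infty$ in which $f,g_1,g_2$ and $\cO$ do not depend on $z$. In the latter case $z$ is a dummy variable.

A \emph{control at $y$} is a triple $(\tau,\alpha,\xi)$. Here $\tau\in\cT_t$, the process $\alpha$ is progressively measurable with values in $\cK$, and $\xi$ is an adapted, left-continuous $\bR^d$-valued process of bounded variation with
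\[
\xi=0\text{ on }[0,t],\qquad z+V_T(\xi)\le\bar z,\qquad \bE[V_T(\xi)^p]<\infty .
\]
A \emph{strategy at $y$} is a quadruple $\pi=(\tau,\alpha,\xi,X)$ consisting of a control and an adapted solution of
\begin{equation}\label{eq:sde}
X_s=x+\int_t^s\mu(r,X_r,\alpha_r)\,\ud r+\int_t^s\sigma(r,X_r,\alpha_r)\,\ud W_r+\xi_s,\qquad s\in[t,T].
\end{equation}
It is understood that $\int_t^T(|\mu|+|\sigma|^2)(r,X_r,\alpha_r)\,\ud r<\infty$ a.s. The set of strategies at $y$ is $\Adm_y$. If \eqref{eq:sde} has exactly one solution for each control, as in \cite[Assumption 3.4]{DM}, strategies and controls are the same thing. In general we assume neither existence nor uniqueness.

For $\pi\in\Adm_y$ put $Z_s=z+V_s(\xi)$, $Y_s=(s,X_s,Z_s)$ and
\[
\rho=\inf\{s\in[t,T]:(X_s,Z_s)\notin\cO\}\wedge T.
\]
The running reward and the total reward are
\begin{align*}
L_u&=\int_t^uf(Y_s,\alpha_s)\,\ud s-\int_{[t,u)}\langle c_+(s,X_s),\ud\xi^+_s\rangle-\int_{[t,u)}\langle c_-(s,X_s),\ud\xi^-_s\rangle,\\
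R&=L_{\tau\wedge\rho}+g_1(Y_\rho)\ind_{\{\rho\le\tau\}}+g_2(Y_\tau)\ind_{\{\tau<\rho\}}.
\end{align*}
The next assumption is our only standing one. It is part of the word ``problem'' from now on.

\begin{assumption}[{\bf Integrability}]\label{ass:int}
For every $y\in S$ and $\pi\in\Adm_y$, the integrals in $L_{\tau\wedge\rho}$ converge absolutely a.s., and $\bE[R^-]<\infty$.
\end{assumption}

Once the integrals are finite, $\bE[R^-]<\infty$ follows from \cite[Assumption 3.6]{DM}. We define
\[
J(y,\pi)=\bE[R]\in(-\infty,\infty],\qquad v(y)=\sup_{\pi\in\Adm_y}J(y,\pi).
\]
Working on Wiener space is no restriction (Remark \ref{rem:ref}). For $u\in[t,T]$ we also set
\[
N_u=R\,\ind_{\{\tau\wedge\rho<u\}}+L_u\ind_{\{\tau\wedge\rho\ge u\}},\qquad M_u=N_u+v(Y_u)\ind_{\{\tau\wedge\rho\ge u\}}.
\]
These are the processes $N$ and $M$ of \cite{DM}. A superscript indicates the strategy when necessary.

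The following condition is used only in Theorem \ref{thm:fin}(ii).

\begin{assumption}[{\bf One-sided continuity}]\label{ass:cont}
For every $y$ and every control $\mathbf u$ at $y$, equation \eqref{eq:sde} has exactly one solution; write $J(y,\mathbf u)$ for the resulting objective. For every $y=(t,x,z)$ and $\eps>0$ there is $\delta>0$ with the following property. If $y'=(t,x',z')\in S$, $|x'-x|<\delta$ and $z\le z'<z+\delta$, then
\[
v(y')\ge v(y)-\eps\qquad\text{and}\qquad J(y,\mathbf u)\ge J(y',\mathbf u)-\eps\quad\text{for all controls $\mathbf u$ at $y'$.}
\]
\end{assumption}

This follows from \cite[Assumptions 3.4 and 3.7]{DM}, the latter being read, as in the proofs there, with $\delta$ uniform on bounded sets. Indeed, that assumption says that $|J(y,\mathbf u)-J(y',[\mathbf u])|<\eps$ for all controls $\mathbf u$ at $y$, where $[\mathbf u]$ is a truncation admissible at $y'$. This gives the first inequality. Taking the two points equal shows that $J(y',[\mathbf u])=J(y',\mathbf u)$ for controls at $y'$, which gives the second.

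\section{Main results}\label{sec:main}

We say that a problem \emph{satisfies the DPP} if $v$ is universally measurable and, for every $y=(t,x,z)\in S$ and every family $(\theta^\pi)_{\pi\in\Adm_y}$ in $\cT_t$,
\begin{equation}\label{eq:dpp}
\begin{aligned}
v(y)=\sup_{\pi\in\Adm_y}\bE\Big[&L_{\theta^\pi\wedge\tau\wedge\rho}+g_1(Y_\rho)\ind_{\{\rho\le\tau,\ \rho<\theta^\pi\}}\\
&+g_2(Y_\tau)\ind_{\{\tau<\theta^\pi\wedge\rho\}}+v(Y_{\theta^\pi})\ind_{\{\tau\wedge\rho\ge\theta^\pi\}}\Big].
\end{aligned}
\end{equation}
The random variable in brackets is $M^\pi_{\theta^\pi}$. The intermediate time may thus depend on the strategy.

\begin{theorem}[{\bf Infinite fuel}]\label{thm:inf}
Under Assumption \ref{ass:int}, every infinite-fuel problem satisfies the DPP. Moreover, $\{v>q\}$ is analytic for every $q\in\bR$.
\end{theorem}

\begin{theorem}[{\bf Finite fuel}]\label{thm:fin}
Under Assumption \ref{ass:int}, a finite-fuel problem satisfies the DPP in each of the following cases:
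\begin{itemize}
\item[(i)] $\cO$ is closed;
\item[(ii)] Assumption \ref{ass:cont} holds.
\end{itemize}
\end{theorem}

Theorem \ref{thm:inf} removes Assumptions 3.4, 3.7, 3.8 and 3.9 from \cite[Theorem 4.4]{DM}. Theorem \ref{thm:fin}(ii) removes Assumptions 3.8 and 3.9 from \cite[Theorem 4.5]{DM} and weakens Assumption 3.7. The next result describes what happens when the latter is removed.

Call a finite-fuel problem \emph{elementary} if $\mu,\sigma$ are bounded and Lipschitz in $x$ uniformly in the other variables, $f$, $c_\pm$ and $g_1$ vanish, $g_2$ is an indicator function, and $\cO=\{(x,z):x^d>0\}$.

\begin{theorem}[{\bf Finite fuel without continuity}]\label{thm:zfc}
The following are equivalent:
\begin{itemize}
\item[(a1)] every $\Del$ subset of $\bR$ is Lebesgue measurable;
\item[(a2)] every finite-fuel problem with universally measurable $v$ satisfies the DPP;
\item[(a3)] in every elementary problem with Borel $v$, \eqref{eq:dpp} holds for $\theta^\pi\equiv u\in[t,T]$.
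\end{itemize}
The following are also equivalent:
\begin{itemize}
\item[(b1)] every $\Sig$ subset of $\bR$ is Lebesgue measurable;
\item[(b2)] every finite-fuel problem satisfies the DPP;
\item[(b3)] in every elementary problem, $v$ is universally measurable.
\end{itemize}
\end{theorem}

Statement (a1) fails in G\"odel's constructible universe \cite[Chapter 25]{Je}. Statement (b1), and hence (a1), holds under Martin's axiom with the negation of the continuum hypothesis \cite{MS}. So all six statements are independent of ZFC, if ZFC is consistent. An elementary problem with Borel $v$ meets every hypothesis of \cite[Theorem 4.2]{DM} except Assumption 3.7.

The proofs also yield the martingale form of the principle.

\begin{proposition}\label{prop:mart}
Consider a problem covered by Theorem \ref{thm:inf} or \ref{thm:fin}, or any problem under {\rm(b1)}, or a problem with universally measurable $v$ under {\rm(a1)}. For $\pi\in\Adm_y$ and $\theta'\le\theta$ in $\cT_t$ we have $\bE[M_\theta^-]<\infty$ and
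\[
\bE[M_\theta\,|\,\cF^t_{\theta'}]\le M_{\theta'}\quad\text{a.s.}
\]
If $v(y)<\infty$, then $\pi$ is optimal if and only if $M$ is a martingale.
\end{proposition}

The positive results are obtained in two steps.
\begin{enumerate}
\item We show that the DPP holds whenever $v$ is almost everywhere the supremum of the rewards of countably many measurable selectors (Sections \ref{sec:paste} and \ref{ss:sel}).
\item We construct such selectors (Sections \ref{ss:jump} and \ref{ss:proofs}).
\end{enumerate}

\section{Conditioning and pasting of strategies}\label{sec:paste}

The results of this section are of a familiar kind; see \cite{CTT,ET,ST}. We prove them because our coefficients are only Borel and \eqref{eq:sde} need not be well posed.

\subsection{Strategies form a Borel set}
Let $\cW=[0,T]\times L^0([0,T];\bR^l)\times\bG\times\bG$, with generic element $w=(\tau,\alpha,\xi,X)$. For $y=(t,x,z)$, let $\cW_y$ consist of those $w$ for which:
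\begin{itemize}
\item $\tau\ge t$, and $\xi=0$, $X=x$ on $[0,t]$;
\item $\alpha=0$ a.e.\ on $[0,t]$ and $\alpha\in\cK$ a.e.\ on $(t,T]$;
\item $V_T(\xi)<\infty$, $z+V_T(\xi)\le\bar z$ and $\int_t^T(|\mu|+|\sigma|^2)(r,X_r,\alpha_r)\,\ud r<\infty$.
\end{itemize}
We regard $Y_u$, $\rho$, $R$ and $N_u$ as functions of $(y,w)$, giving the value $0$ to integrals that do not converge absolutely. Define
\begin{align*}
k_uw&=(\tau\wedge u,\ \alpha\ind_{[0,u]},\ \xi_{\cdot\wedge u},\ X_{\cdot\wedge u}),\\
\Theta_uw&=(\tau\vee u,\ \alpha\ind_{(u,T]},\ \xi_{\cdot\vee u}-\xi_u,\ X_{\cdot\vee u}),\\
w*_uw'&=(\tau',\ \alpha\ind_{[0,u]}+\alpha'\ind_{(u,T]},\ \xi_{\cdot\wedge u}+\xi',\ X\ind_{[0,u]}+X'\ind_{(u,T]}).
\end{align*}
Let $w\in\cW_y$ and $u\in[t,T]$. Then $\Theta_uw\in\cW_{Y_u}$, and $w*_uw'\in\cW_y$ for all $w'\in\cW_{Y_u}$. The quantities $Y_u$, $N_u$ and $\ind_{\{\tau\wedge\rho\ge u\}}$ depend on $w$ only through $k_uw$. If $\rho\ge u$, then $\rho(y,w)=\rho(Y_u,\Theta_uw)$. Hence, when the integrals in $R(y,w)$ converge absolutely,
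\begin{equation}\label{eq:split}
R(y,w)=N_u+R(Y_u,\Theta_uw)\ind_{\{\tau\wedge\rho\ge u\}}.
\end{equation}

We view strategies as elements of the Polish space $\Pi=L^0(\Omega;\cW)$ and put
\[
\Adm=\{(y,\pi)\in S\times\Pi:\pi\in\Adm_y\}.
\]
To express adaptedness, fix a Borel isomorphism $\iota:\cW\to[0,1]$. For $u\le r$ let
\[
\psi_r(u,\pi,\omega)=\iota^{-1}\Big(\int\iota\big(k_re(\pi,\omega\otimes_{r-u}\omega')\big)\,\bP(\ud\omega')\Big).
\]
This map is Borel and depends on $\omega$ only through its restriction to $[0,r-u]$.

To express \eqref{eq:sde}, we smooth the integrand by moving averages, as in \cite{Nu}. Given $u$ and $w$, let $\sigma^n_r=n\int_{(r-1/n)\vee u}^r\sigma(q,X_q,\alpha_q)\,\ud q$ for $r\in[u,T]$, and
\[
\Delta_n(u,w,\omega)=1\wedge\sup_{s\in[u,T]}\Big|X_s-X_u-(\xi_s-\xi_u)-\int_u^s\mu(r,X_r,\alpha_r)\,\ud r-\int_u^s\sigma^n_r\,\ud\omega_{r-u}\Big|.
\]
The last integral is a Riemann--Stieltjes integral, since $\sigma^n$ is absolutely continuous. We put $\Delta_n=1$ unless $\alpha\in\cK$ a.e.\ on $(u,T]$ and $\int_u^T(|\mu|+|\sigma|^2)\,\ud r<\infty$. Note that $\Delta_n(u,w,\omega)=\Delta_n(u,\Theta_uw,\omega)$. Finally, let
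\[
\delta_n(u,\pi)=\int\Delta_n(u,e(\pi,\omega),\omega)\,\bP(\ud\omega).
\]

For $\theta\in\cT_t$ write $\hat\omega=\omega_{\theta-t+\cdot}-\omega_{\theta-t}$. By the strong Markov property,
\begin{equation}\label{eq:freeze}
\bE[\Phi(U,\hat\omega)\,|\,\cF^t_\theta]=\int\Phi(U,\omega')\,\bP(\ud\omega')
\end{equation}
for every $\cF^t_\theta$-measurable $U$ with values in a Polish space and every universally measurable $\Phi\ge0$.

\begin{lemma}\label{lem:adm}
An element $\pi\in\Pi$ belongs to $\Adm_y$ if and only if:
\begin{itemize}
\item[(A1)] $\pi\in\cW_y$ a.s.;
\item[(A2)] $k_r\pi=\psi_r(t,\pi,\cdot)$ a.s., for every $r\in\bD\cap[t,T]$;
\item[(A3)] $\lim_n\delta_n(t,\pi)=0$;
\item[(A4)] $m_p(\pi):=\bE[V_T(\xi)^p]<\infty$.
\end{itemize}
In particular $\Adm$ is Borel. Under {\rm(A1)} and {\rm(A2)}, $\lim_n\bE[\Delta_n(\theta,\pi,\hat\omega)]$ exists for every $\theta\in\cT_t$. It vanishes if and only if the increments of $X$ on $[\theta,T]$ satisfy \eqref{eq:sde}.
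\end{lemma}

\begin{proof}
Assume (A1). Since $\iota\circ\psi_r(t,\pi,\cdot)$ is a version of $\bE[\iota(k_r\pi)|\cF^t_r]$, condition (A2) says that $k_r\pi$ is $\cF^t_r$-measurable for $r\in\bD\cap[t,T]$. By right-continuity of the filtration, this means that $\tau\in\cT_t$, that $\xi$ and $X$ are adapted, and that $\alpha$ has a progressively measurable version with values in $\cK$ on $(t,T]$. To obtain that version, differentiate the continuous adapted process $\int_t^\cdot\arctan\alpha_r\,\ud r$ from the left, componentwise, and use a fixed point of $\cK$ where this does not recover a value in $\cK$.

Assume also (A2), and take $u=\theta$ in the definition of $\sigma^n$. The process $\sigma^n\ind_{[\theta,T]}$ is adapted, continuous and of bounded variation, so its pathwise and It\^o integrals agree. It converges a.s.\ in $L^2(\ud r)$ to $\sigma(\cdot,X,\alpha)\ind_{[\theta,T]}$. The It\^o integrals therefore converge uniformly in probability. Bounded convergence gives the last two assertions, and $\theta=t$ gives the characterisation of $\Adm_y$. Conditions (A1)--(A4) are Borel in $(y,\pi)$ by Lemma \ref{lem:meas}(i) and Fubini's theorem.
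\end{proof}

\begin{remark}\label{rem:ref}
In a reference probability system in the sense of \cite{DM}, the filtration is the augmented Brownian one. A strategy there is thus a.s.\ a Borel function of the Brownian path. The proof above shows that admissibility depends only on that function, and so does the expected reward. Under \cite[Assumption 3.4]{DM}, our $v$ therefore coincides with both the strong and the weak value function of \cite{DM}.
\end{remark}

\subsection{Tails of a strategy}
A \emph{tail} of $\pi$ at $\theta\in\cT_t$ is an $\cF^t_\theta$-measurable random variable $\chi$ with values in $\Pi$ such that $\Theta_\theta\pi=e(\chi,\hat\omega)$ a.s. We record two consequences of \eqref{eq:freeze}.

First, suppose that $\pi$ satisfies (A1)--(A2) at $y$, and that a tail $\chi$ a.s.\ satisfies (A1)--(A2) at $Y_\theta$. Then $\bE[\Delta_n(\theta,\pi,\hat\omega)]=\bE[\delta_n(\theta,\chi)]$. Letting $n\to\infty$ and using Lemma \ref{lem:adm} on both sides, we get
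\begin{equation}\label{eq:iff}
\text{$\pi$ satisfies \eqref{eq:sde} on $[\theta,T]$}\iff\text{$\chi$ satisfies (A3) at $Y_\theta$ a.s.}
\end{equation}
Second, suppose that $\pi\in\Adm_y$ and $\chi\in\Adm_{Y_\theta}$ a.s. The variables $Y_\theta$, $N_\theta$ and $\ind_{\{\tau\wedge\rho\ge\theta\}}$ are universally measurable functions of $(\theta,k_\theta\pi)$, so they are $\cF^t_\theta$-measurable. By \eqref{eq:split} and Assumption \ref{ass:int},
\begin{equation}\label{eq:cond}
\bE[R\,|\,\cF^t_\theta]=N_\theta+J(Y_\theta,\chi)\ind_{\{\tau\wedge\rho\ge\theta\}}.
\end{equation}

Given $\pi\in\Adm_y$, fix a Borel representative with values in $\cW_y$. For $s\in[t,T]$, let $\pi^{s,\omega}\in\Pi$ be the class of $\omega'\mapsto\Theta_s\pi(\omega\otimes_{s-t}\omega')$. By Lemma \ref{lem:L0} the map $(s,\omega)\mapsto\pi^{s,\omega}$ is Borel. Write $\pi^\theta(\omega)=\pi^{\theta(\omega),\omega}$.

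\begin{lemma}[{\bf Conditioning}]\label{lem:cond}
If $\pi\in\Adm_y$ and $\theta\in\cT_t$, then $\pi^\theta$ is a tail of $\pi$ at $\theta$, and $\pi^\theta\in\Adm_{Y_\theta}$ a.s.
\end{lemma}

\begin{proof}
The variable $\pi^\theta$ is a Borel function of $\theta$ and of $\omega$ stopped at $\theta-t$, so it is $\cF^t_\theta$-measurable. Since $\omega=\omega\otimes_{\theta-t}\hat\omega$, formula \eqref{eq:freeze} shows that it is a tail. The same formula gives (A1), and gives $\bE[m_p(\pi^\theta)]\le m_p(\pi)$, hence (A4).

Again by \eqref{eq:freeze}, for a.e.\ $\omega$ and all $r\in\bD\cap[t,T]$,
\[
k_r\pi(\omega\otimes_{\theta(\omega)-t}\omega')=\psi_r(t,\pi,\omega\otimes_{\theta(\omega)-t}\omega')\quad\text{for a.e.\ }\omega'.
\]
If $r\ge\theta(\omega)$, the right-hand side depends on $\omega'$ only up to time $r-\theta(\omega)$. Since $k_r\Theta_u=\Theta_uk_r$ for $u\le r$, this gives (A2). Now (A3) follows from \eqref{eq:iff}.
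\end{proof}

\begin{lemma}[{\bf Pasting}]\label{lem:paste}
Let $\pi\in\Adm_y$, $\theta\in\cT_t$ and $B\in\cF^t_\theta$ with $B\subseteq\{\tau\ge\theta\}$. Let $\chi$ be an $\cF^t_\theta$-measurable random variable in $\Pi$. Assume that $\chi=\pi^\theta$ off $B$, and that on $B$ we have $\chi\in\Adm_{Y_\theta}$ and $m_p(\chi)\le n$ for a constant $n$. Then some $\pi'\in\Adm_y$ satisfies $k_\theta\pi'=k_\theta\pi$ and has tail $\chi$ at $\theta$.
\end{lemma}

\begin{proof}
Put $\pi'=\pi*_\theta e(\chi,\hat\omega)$ on $B$ and $\pi'=\pi$ elsewhere. By \eqref{eq:freeze}, $e(\chi,\hat\omega)\in\cW_{Y_\theta}$ a.s. Hence $\pi'$ satisfies (A1), $k_\theta\pi'=k_\theta\pi$, and $\chi$ is a tail of $\pi'$. Also $m_p(\pi')\le2^p(m_p(\pi)+n)$, which is (A4).

Let $r\in\bD\cap[t,T]$ and $B_r=B\cap\{\theta<r\}\in\cF^t_r$. Off $B_r$ we have $k_r\pi'=k_r\pi$. On $B_r$, property (A2) of $\chi$ and \eqref{eq:freeze} give
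\[
k_r\pi'=(k_\theta\pi)*_\theta k_re(\chi,\hat\omega)=(k_\theta\pi)*_\theta\psi_r(\theta,\chi,\hat\omega)\quad\text{a.s.}
\]
The last expression involves $\hat\omega$ only up to time $r-\theta$, so its restriction to $B_r$ is $\cF^t_r$-measurable. This proves (A2). Finally, $\pi'$ satisfies \eqref{eq:sde} on $[t,\theta]$, where it agrees with $\pi$, and on $[\theta,T]$ by \eqref{eq:iff} and Lemma \ref{lem:cond}.
\end{proof}

\section{Dynamic programming principle}\label{sec:dpp}

\subsection{Reduction to a selection property}\label{ss:sel}
A \emph{selector} is a universally measurable partial map $\kappa$ from $S$ to $\Pi$ with $\kappa(y)\in\Adm_y$ on its domain. Let $J_\kappa(y)=J(y,\kappa(y))$ on the domain and $J_\kappa=-\infty$ elsewhere. By Lemma \ref{lem:meas}, $J_\kappa$ is universally measurable. Clearly $J_\kappa\le v$. Consider the following property.
\begin{itemize}
\item[{\bf(S)}] For every finite Borel measure $m$ on $S$ there are selectors $\kappa_1,\kappa_2,\dots$ such that $v=\sup_nJ_{\kappa_n}$ holds $m$-a.e.
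\end{itemize}

\begin{proposition}\label{prop:S}
A problem with property {\rm(S)} satisfies the DPP and the conclusions of Proposition \ref{prop:mart}.
\end{proposition}

\begin{proof}
By (S), $v$ is measurable for the completion of every $m$, so it is universally measurable. Fix $\pi\in\Adm_y$ and $\theta'\le\theta$ in $\cT_t$.

\emph{Step 1 (inequality $\le$).} Lemma \ref{lem:cond} and \eqref{eq:cond} give
\begin{equation}\label{eq:le}
\bE[R\,|\,\cF^t_\theta]\le M_\theta.
\end{equation}
Hence $\bE[M_\theta^-]<\infty$ and $J(y,\pi)\le\bE[M_\theta]$.

\emph{Step 2 (inequality $\ge$).} Apply (S) to the law of $Y_\theta$. Let $H_n$ be the maximum of $J_{\kappa_i}(Y_\theta)$ over those $i\le n$ for which $\kappa_i(Y_\theta)$ is defined and $m_p(\kappa_i(Y_\theta))\le n$. Then $H_n\uparrow v(Y_\theta)$ a.s. Let
\[
B_n=\{\tau\wedge\rho\ge\theta\}\cap\{H_n>J(Y_\theta,\pi^\theta)\}.
\]
On $B_n$ let $\chi_n=\kappa_i(Y_\theta)$, where $i$ is the least eligible index attaining $H_n$. Elsewhere let $\chi_n=\pi^\theta$. Lemma \ref{lem:paste} provides $\pi_n\in\Adm_y$ with tail $\chi_n$ and $k_\theta\pi_n=k_\theta\pi$. By \eqref{eq:cond},
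\[
\bE[R^{\pi_n}|\cF^t_\theta]=N_\theta+\big(H_n\vee J(Y_\theta,\pi^\theta)\big)\ind_{\{\tau\wedge\rho\ge\theta\}}\ \uparrow\ M_\theta\quad\text{a.s.}
\]
All terms are at least $-\bE[R^-|\cF^t_\theta]$. Monotone convergence, followed by \eqref{eq:le} for $\pi_n$ at $\theta'$, yields
\[
\bE[M_\theta|\cF^t_{\theta'}]=\lim_n\bE[R^{\pi_n}|\cF^t_{\theta'}]\le M_{\theta'},
\]
because $M^{\pi_n}_{\theta'}=M^\pi_{\theta'}$. For $\theta'=t$ this reads $\bE[M_\theta]\le v(y)$. Together with Step 1 it proves \eqref{eq:dpp}.

\emph{Step 3 (optimality).} Let $v(y)<\infty$. If $\pi$ is optimal, the two sides of \eqref{eq:le} have the same finite expectation. They are therefore equal, and $M$ is a martingale. Conversely, $M_t=v(y)$, and $M_T=R$ because $v(T,\cdot)=g_1(T,\cdot)$. So the martingale property implies optimality.
\end{proof}

\subsection{Initial jumps}\label{ss:jump}
Since $\cF^t_t$ is trivial and the filtration is right-continuous, each pair $(y,\pi)\in\Adm$ is of exactly one of three kinds.
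\begin{itemize}
\item It \emph{exits at once} if $\rho=t$ a.s. Then $J(y,\pi)=g_1(y)$.
\item It \emph{stops at once} if $\tau=t<\rho$ a.s. Then $J(y,\pi)=g_2(y)$.
\item It is \emph{proper} if $\tau\wedge\rho>t$ a.s.
\end{itemize}
The last two kinds require $t<T$ and $(x,z)\in\cO$. The pairs that exit at once form an analytic set (Lemma \ref{lem:meas}). By (D2) this set is uniformised by a selector $\kappa^{\rm ex}$, whose domain $A^{\rm ex}$ is analytic.

Let $C(t,x,h)=\langle c_+(t,x),h^+\rangle+\langle c_-(t,x),h^-\rangle$ be the cost of a jump of size $h$ from $(t,x)$. It is continuous in $h$, whatever the regularity of $c_\pm$. For a proper pair, $X_{t+}$ and $Z_{t+}$ are a.s.\ constant. We define the \emph{tag} of the pair as
\[
(\zeta,\eta,j)=\big(X_{t+},\ Z_{t+},\ J(y,\pi)+C(t,x,X_{t+}-x)\big)\in\bR^d\times I\times(-\infty,\infty].
\]
The space of tags has its usual topology, except that $\bar z$ is made an isolated point of $I$ when $\bar z<\infty$. This space is second countable. Let $\cE_t$ be the set of tags of all proper pairs with starting time $t$.

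Let $((t,x',z'),\pi')$ be a proper pair with tag $(\zeta,\eta,j)$, and let $x\in\bR^d$. Define $\pi'[x]$ from $\pi'$ by setting the state equal to $x$ on $[0,t]$ and adding $x'-x$ to the singular control on $(t,T]$. The stopping time, the classical control and the state on $(t,T]$ are unchanged. By Lemma \ref{lem:L0}, $\pi'[x]$ is a Borel function of $(t,x',\pi',x)$.

\begin{lemma}\label{lem:jump}
In the situation just described, let $y=(t,x,z)\in S$. In the finite-fuel case assume that $z=\eta-|\zeta-x|_1$. Then $\pi'[x]\in\Adm_y$. If moreover $(x,z)\in\cO$, then $(y,\pi'[x])$ is proper and
\[
J(y,\pi'[x])=j-C(t,x,\zeta-x).
\]
\end{lemma}

\begin{proof}
The two integrals in \eqref{eq:sde} do not depend on the state at the single time $t$, so $\pi'[x]$ solves \eqref{eq:sde} from $x$. The measures $\ud\xi^\pm$ change only in their atoms at $t$, which become $(\zeta-x)^\pm$. In particular the $p$-th moment stays finite. With finite fuel, the choice of $z$ leaves $Z$ unchanged on $(t,T]$. With infinite fuel, $Z$ plays no role. If $(x,z)\in\cO$, the exit time is therefore unchanged. The only term of $R$ that changes is then the cost of the jump at $t$.
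\end{proof}

The next lemma is the main step. It holds for either fuel regime.

\begin{lemma}\label{lem:key}
For every open set $U$ of tags, $T_U=\{t:\cE_t\cap U\ne\varnothing\}$ is a countable union of intervals. Moreover, let $m_0$ be a finite Borel measure on $[0,T]$. There are universally measurable partial maps $t\mapsto(y_n(t),\pi_n(t))$, $n\ge1$, such that:
\begin{itemize}
\item[(i)] wherever it is defined, $(y_n(t),\pi_n(t))$ is a proper pair with starting time $t$;
\item[(ii)] for $m_0$-a.e.\ $t$, the tags $(\zeta_n(t),\eta_n(t),j_n(t))$ of the pairs defined at $t$ are dense in $\cE_t$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1 (tags persist to the right).} Let $t\in T_U$, and let $(y,\pi)$ be a proper pair with starting time $t$ and tag in $U$. Consider
\[
E=\{(s,\omega)\in(t,T)\times\Omega:\ (Y_s(\omega),\pi^{s,\omega})\text{ is a proper pair with tag in }U\}.
\]
By Lemma \ref{lem:meas}, $E$ is the preimage of a universally measurable set under a Borel map. We claim that its sections satisfy $\bP(E_s)\to1$ as $s\downarrow t$.

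Fix $s\in(t,T)$. The event $\{\tau\wedge\rho>s\}$ and the variables $X_{s+},Z_{s+}$ are $\cF^t_s$-measurable. By Lemma \ref{lem:cond} and \eqref{eq:freeze}, a.s.\ on that event the pair $(Y_s,\pi^s)$ is proper, and the first two entries of its tag are $X_{s+}$ and $Z_{s+}$. By \eqref{eq:cond}, the third entry is
\[
\bE[R|\cF^t_s]-L_s+C(s,X_s,X_{s+}-X_s)=\bE[R|\cF^t_s]-L_{s+}.
\]
Now let $s_n\downarrow t$. Almost surely $\tau\wedge\rho>s_n$ for large $n$, and $(X_{s_n+},Z_{s_n+})\to(X_{t+},Z_{t+})$. This convergence also holds with $\bar z$ isolated, because $Z$ is nondecreasing and bounded by $\bar z$. Absolute convergence of the integrals gives $L_{s_n+}\to-C(t,x,X_{t+}-x)$ a.s. Backward martingale convergence gives $\bE[R|\cF^t_{s_n}]\to J(y,\pi)$ a.s.; if $J(y,\pi)=\infty$, apply it to $R\wedge i$ and let $i\to\infty$. The tags of $(Y_{s_n},\pi^{s_n})$ thus converge a.s.\ to the tag of $(y,\pi)$. Since $U$ is open, the claim follows.

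\emph{Step 2 (a countable cover).} For each $t\in T_U$ fix a pair as in Step 1, call the resulting set $E^t$, and choose $t^*\in(t,T)$ such that $\bP(E^t_s)>0$ for all $s\in(t,t^*)$. Then
\[
T_U=\bigcup_{t\in T_U}[t,t^*).
\]
Countably many of these intervals already cover $T_U$. Indeed, the union of the open intervals $(t,t^*)$ is a countable subunion. The points $t\in T_U$ outside that union have pairwise disjoint intervals $(t,t^*)$, so there are only countably many of them.

\emph{Step 3 (selection on one interval).} Fix an interval $[t,t^*)$ of the countable cover. Choose a Borel set $F\subseteq E^t$ such that $E^t\setminus F$ is $m_0\otimes\bP$-null. By Fubini's theorem, $\bP(F_s)=\bP(E^t_s)>0$ for $m_0$-a.e.\ $s\in(t,t^*)$. Let $s\mapsto\omega(s)$ be a universally measurable uniformisation of $F$. The map
\[
s\mapsto\big(Y_s(\omega(s)),\ \pi^{s,\omega(s)}\big),
\]
extended by $t\mapsto(y,\pi)$, is universally measurable and is defined $m_0$-a.e.\ on $[t,t^*)$. Its value at $s$ is a proper pair with starting time $s$ and tag in $U$.

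Collect these maps over the countable cover, and over all $U$ in a countable base. For $m_0$-a.e.\ $t$, every basic set that meets $\cE_t$ contains the tag of one of the selected pairs. This is (ii).
\end{proof}

\subsection{Proofs of the positive results}\label{ss:proofs}
In every case we verify (S). By Proposition \ref{prop:S}, this also proves Proposition \ref{prop:mart}.

\begin{proof}[{\bf Proof of Theorem \ref{thm:inf}}]
Given $m$, apply Lemma \ref{lem:key} to its time marginal $m_0$. For $y=(t,x,z)$ such that $\pi_n(t)$ is defined, let $\kappa_n(y)=\pi_n(t)[x]$. Let $\tilde\kappa_n(y)$ be the same strategy with its stopping time replaced by $t$. These are selectors by Lemma \ref{lem:jump}.

Let $t$ be a time at which Lemma \ref{lem:key}(ii) holds, and let $\pi\in\Adm_y$.
\begin{itemize}
\item If $(y,\pi)$ exits at once, then $J(y,\pi)=J_{\kappa^{\rm ex}}(y)$.
\item If it stops at once, replacing $\tau$ by $T$ gives a proper pair. So $\cE_t\neq\varnothing$ and some $\pi_n(t)$ is defined. Since $(x,z)\in\cO$, the pair $(y,\tilde\kappa_n(y))$ stops at once, and $J_{\tilde\kappa_n}(y)=g_2(y)=J(y,\pi)$.
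\item If it is proper with tag $(\zeta,\eta,j)$, then density, continuity of $C(t,x,\cdot)$ and Lemma \ref{lem:jump} give
\[
J(y,\pi)=j-C(t,x,\zeta-x)\le\sup_n\big\{j_n(t)-C(t,x,\zeta_n(t)-x)\big\}=\sup_nJ_{\kappa_n}(y).
\]
\end{itemize}
Hence $\kappa^{\rm ex}$, the $\kappa_n$ and the $\tilde\kappa_n$ witness (S).

For the last assertion, let $U$ range over a countable base. The same three cases show that $v(y)$ is the maximum of the following terms, each taken to be $-\infty$ when its condition fails:
\begin{itemize}
\item $g_1(y)$, if $y\in A^{\rm ex}$;
\item $g_2(y)$, if $(x,z)\in\cO$ and $t\in\bigcup_UT_U$;
\item $\sup_{U:\,t\in T_U}\ \inf_{(\zeta,\eta,j)\in U}\{j-C(t,x,\zeta-x)\}$, if $(x,z)\in\cO$.
\end{itemize}
Here the third term equals the supremum of $j-C(t,x,\zeta-x)$ over $\cE_t$, by continuity in the tag. Each infimum may be taken over a countable dense subset of $U$, and each $T_U$ is Borel. The second and third terms are therefore Borel in $y$. Since $A^{\rm ex}$ is analytic, so is $\{v>q\}$.
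\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:fin}}]
\emph{Case (i).} For $q\in\bQ$ let
\[
\cG_q=\{(y,\pi)\in\Adm:J(y,\pi)>q\},\qquad\text{so that}\quad\proj\cG_q=\{v>q\}.
\]
When $\cO$ is closed, $\cG_q$ is Borel by Lemmas \ref{lem:adm} and \ref{lem:meas}. The uniformisations $\kappa_q$ given by (D2) satisfy $v=\sup_qJ_{\kappa_q}$ everywhere.

\emph{Case (ii), Step 1 (the selectors).} Given $m$, apply Lemma \ref{lem:key} to its time marginal. If $y'=(t,x',z')$ with $z'\ge z$ and $\pi'\in\Adm_{y'}$, then the control of $\pi'$ is also a control at $y=(t,x,z)$. Let $\Psi(y,\pi')$ be the unique strategy at $y$ with that control. The set of triples $(y,\pi',\pi)$ such that $\pi\in\Adm_y$ has the same control as $\pi'$ is Borel. So $\Psi$ is universally measurable by (D2).

Fix $a_0\in\cK$. Let $\mathbf u^0_t=(t,a_0,0)$ be the control that stops immediately and spends no fuel, and let $\kappa^0(y)$ be the strategy at $y$ with this control. It is a selector for the same reason. Our countable family consists of $\kappa^0$ and the selectors $y\mapsto\Psi(y,\pi')$ for the following choices of $(y',\pi')$. Each choice is used wherever it is defined and satisfies $z'\ge z$.
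\begin{itemize}
\item[(1)] $y'=(t,x,z_1)$ and $\pi'=\kappa^{\rm ex}(y')$, for $z_1\in(\bQ\cap I)\cup\{\bar z\}$.
\item[(2)] $y'=(t,x,\eta_n(t)-|\zeta_n(t)-x|_1)$ and $\pi'=\pi_n(t)[x]$, for $n\ge1$.
\item[(3)] $y'=(t,\zeta_n(t),\eta_n(t))$ and $\pi'=\pi_n(t)[\zeta_n(t)]$, for $n\ge1$.
\end{itemize}

\emph{Step 2 (they attain $v$).} Let $t$ be a time at which Lemma \ref{lem:key}(ii) holds, and let $q<v(y)$. Choose $\eps>0$ with $q+2\eps<v(y)$, take $\delta$ from Assumption \ref{ass:cont}, and put
\[
Q=\{(x',z')\in\bR^d\times I:\ |x'-x|<\delta,\ z\le z'<z+\delta\}.
\]
Then $v(t,\cdot)>q+\eps$ on $Q$. Also, a control that earns more than $q+\eps$ from a point of $Q$ at time $t$ earns more than $q$ from $y$. It suffices to find such a control among those used in Step 1.

If $Q$ contains a point outside $\cO$, all controls have the same reward there. So $\mathbf u^0_t$ will do.

Suppose instead that $Q\subseteq\cO$. If $z<\bar z$, let $z_1$ be a rational number with $z<z_1<(z+\delta)\wedge\bar z$. If $z=\bar z$, let $z_1=\bar z$. Put $y_1=(t,x,z_1)$ and pick $\pi\in\Adm_{y_1}$ with $J(y_1,\pi)>q+\eps$.

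If $(y_1,\pi)$ exits at once, choice (1) has the same reward. If it stops at once, then so does $\mathbf u^0_t$ from $y_1$, because its state is continuous and stays in $Q$ for a positive time. The reward is again the same.

It remains to treat a proper pair, with tag $(\zeta,\eta,j)$. Then
\[
z_1=\eta-|\zeta-x|_1,\qquad j-C(t,x,\zeta-x)>q+\eps .
\]
Take $n$ such that $(\zeta_n(t),\eta_n(t),j_n(t))$ is sufficiently close to $(\zeta,\eta,j)$. If $z<\bar z$, the starting point of choice (2) is close to $(x,z_1)$ and lies in $Q$. By Lemma \ref{lem:jump} its reward is $j_n(t)-C(t,x,\zeta_n(t)-x)>q+\eps$. If $z=\bar z$, then $\zeta=x$ and $\eta=\bar z$. Since $\bar z$ is isolated, $\eta_n(t)=\bar z$. The starting point of choice (3) then lies in $Q$, and its reward is $j_n(t)>q+\eps$. This proves (S).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:zfc}: (b1)$\Rightarrow$(b2) and (a1)$\Rightarrow$(a2)}]
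By Lemma \ref{lem:meas} and (D3), each set $\cG_q$ is $\Sig$ and has a uniformisation $\kappa_q$ with $\Sig$ graph. For a Borel set $H\subseteq\Pi$, the preimage $\kappa_q^{-1}(H)$ is a projection of a $\Sig$ set, so it is $\Sig$. Under (b1), (D4) shows that the $\kappa_q$ are selectors, and (S) follows.

Now assume (a1) and that $v$ is universally measurable. Given $m$, restrict $\kappa_q$ to a Borel set $B_q\subseteq\{v>q\}$ of the same $m$-measure. The complement of $B_q\cap\kappa_q^{-1}(H)$ is $B_q^c\cup\kappa_q^{-1}(H^c)$, so $B_q\cap\kappa_q^{-1}(H)$ is $\Del$. By (D4) the restrictions are selectors, and they witness (S).
\end{proof}

\begin{remark}\label{rem:dir}
Suppose that some of the components $\xi^{i,\pm}$ are required to vanish, as in \cite[Remark 3.3]{DM}. This is a Borel condition on trajectories, and it is preserved by $\Theta_u$ and $*_u$. Section \ref{sec:paste}, Proposition \ref{prop:S}, the closed-domain case and the two implications just proved remain valid, for either fuel regime. Theorems \ref{thm:inf} and \ref{thm:fin}(ii) use jumps in arbitrary directions, and we do not claim them under such restrictions.
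\end{remark}

\section{A finite-fuel problem on a half-space}\label{sec:ex}

The implications (a2)$\Rightarrow$(a3) and (b2)$\Rightarrow$(b3) are immediate. To close the two cycles, we encode an arbitrary coanalytic set in an elementary problem. The mechanism is that of a surplus which grows at unit rate and is paid out in full at each date of a countable set. With left-continuous paths, the surplus takes the value zero exactly at the limits of strictly increasing sequences of payment dates.

Let $\cK=\bR\times[0,1]$, let $\Lambda\subseteq\cK$ be coanalytic, and take $(Q_a)_{a\in\cK}$ from (D5). For $r\in(0,1]$ define
\begin{gather*}
\tilde Q_a=\{2^{-n}(1+q):n\ge1,\ q\in Q_a\},\\
\ell_a(r)=\sup\big(\{0\}\cup(\tilde Q_a\cap(0,r))\big),\qquad \gamma_a(r)=r-\ell_a(r).
\end{gather*}
Both functions are Borel in $(a,r)$ and left-continuous in $r$, and $\ell_a$ is nondecreasing.

\begin{lemma}\label{lem:age}
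If $a\in\Lambda$, then $\gamma_a>0$ on $(0,1]$. If $a\notin\Lambda$, then $\gamma_a$ has zeros arbitrarily close to $0$.
\end{lemma}

\begin{proof}
We have $\gamma_a(r)=0$ if and only if a strictly increasing sequence in $\tilde Q_a$ converges to $r$. Such a sequence meets only finitely many of the intervals $(2^{-n},2^{1-n})$. It therefore yields a strictly increasing infinite sequence in $Q_a$, so $a\notin\Lambda$. Conversely, if $q_i\in Q_a$ increase strictly to $q$, then $\gamma_a(2^{-n}(1+q))=0$ for all $n\ge1$.
\end{proof}

\begin{remark}\label{rem:nonborel}
Put $\gamma_a(0)=1$. Then $a\mapsto\gamma_a$ is a Borel map into the left-continuous paths of bounded variation on $[0,1]$. The exit time of $\gamma_a$ from $(0,\infty)$, capped at $1$, is $\ind_\Lambda(a)$. Choosing $\Lambda$ non-analytic shows that this exit time is not an upper semianalytic function of the path.
\end{remark}

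Take $T=\bar z=2$, $d=3$, $d'=1$ and $\cO=\{x^3>0\}$. Let $f$, $c_\pm$ and $g_1$ vanish, and let
\[
g_2(s,x,z)=\ind_{\{s>1,\ x^3+z\le s\}}.
\]
The dynamics are
\begin{align*}
\ud X^1_s&=\ind_{\{s\le1\}}\,\ud W_s+\ud\xi^1_s,\\
\ud X^2_s&=\ind_{\{s>1\}}\,\alpha^2_s\,\ud s+\ud\xi^2_s,\\
\ud X^3_s&=\ind_{\{s>1\}}\big(1+h(s,X_s,\alpha_s)\big)\,\ud s+\ud\xi^3_s,
\end{align*}
where superscripts denote coordinates and, for $s>1$,
\[
h(s,x,a)=1\wedge\big(|x^1-a^1|+|x^2-(s-1)a^2|+|x^3-\gamma_a(s-1)|\big).
\]
This problem is elementary. Among the projections on $\bR$ of $\sigma$-compact subsets of $\Lambda$, let $G$ have maximal standard Gaussian measure. It exists because these projections are stable under countable unions. Any other such projection is contained in $G$ up to a Lebesgue null set.

\begin{lemma}\label{lem:value}
Let $D(y)=x^3+z-(t\vee1)$. If $x^3\le0$, $t=2$ or $D(y)>0$, then $v(y)=0$. At all other points,
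\[
v(y)=\begin{cases}
1,&t>1\ \text{ or }\ D(y)<0,\\
\ind_{\{x^2=0\}}\,\ind_{\proj\Lambda}(x^1),&t=1,\ D(y)=0,\\
\ind_{\{x^2=0\}}\,\bP(x^1+W_1\in G),&t<1,\ D(y)=0,
\end{cases}
\]
where $W_1$ is centred Gaussian with variance $1-t$.
\end{lemma}

\begin{proof}
The reward is the indicator of the event $\Sigma=\{1<\tau<\rho,\ D(Y_\tau)\le0\}$. For every strategy,
\begin{equation}\label{eq:D}
D(Y_s)=D(y)+\int_{t\vee1}^{s\vee1}h(r,X_r,\alpha_r)\,\ud r+V_s(\xi^1)+V_s(\xi^2)+2\xi^{3,+}_s.
\end{equation}
In particular $D(Y_s)$ is nondecreasing, and the first assertion follows. At the other points, taking $\xi=0$ gives $\rho=2$. If $t>1$, we then obtain reward $1$ with $\tau=t$. If $t\le1$ and $D(y)<0$, we obtain it with $\tau=1+\min\{-D(y),1/2\}$.

It remains to consider $t\le1$, $x^3>0$ and $x^3+z=1$. Put $A=x^1+W_1$.

\emph{Step 1 (upper bound).} On $\Sigma$, \eqref{eq:D} forces $\xi^1=\xi^2=0$ on $[t,\tau]$ and $h=0$ a.e.\ on $(1,\tau)$. Hence $\alpha^1=X^1=A$ a.e.\ on $(1,\tau)$. Moreover, $X^2$ is absolutely continuous on $[1,\tau]$, with $X^2_1=x^2$ and $X^2_s=(s-1)\frac{\ud}{\ud s}X^2_s$ a.e. Thus $X^2_s/(s-1)$ has a constant value $\beta$ on $(1,\tau]$. It follows that $x^2=0$ and that $\alpha^2=\beta\in[0,1]$ a.e.\ on $(1,\tau)$. Consequently
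\[
X^3_s=\gamma_{(A,\beta)}(s-1)
\]
for a.e.\ $s\in(1,\tau)$, and then for all $s\in(1,\tau]$ by left-continuity. Since $\tau<\rho$, Lemma \ref{lem:age} gives $(A,\beta)\in\Lambda$ on $\Sigma$.

This proves the upper bound for $t=1$. For $t<1$, the image of $\bP(\cdot\cap\Sigma)$ under $(A,\beta)$ is a finite Borel measure carried by the universally measurable set $\Lambda$. It is therefore carried by a $\sigma$-compact subset of $\Lambda$. Since $A$ has a density, the maximality of $G$ gives $\bP(\Sigma)\le\bP(A\in G)$.

\emph{Step 2 (lower bound).} Let $x^2=0$, let $b:\bR\to[0,1]$ be Borel, and put $a=(A,b(A))$. Use $\tau=3/2$, $\xi^1=\xi^2=0$ and
\[
\alpha_s=a\ind_{\{s>1\}},\qquad \xi^3_s=-\big(x^3+\ell_a(s-1)\big)\ind_{\{s>1\}}.
\]
For $s>1$ the state and the fuel spent are
\[
X_s=\big(A,\ (s-1)b(A),\ \gamma_a(s-1)\big),\qquad Z_s=1+\ell_a(s-1)\le2.
\]
The strategy is admissible and $D(Y_s)\equiv0$. By Lemma \ref{lem:age}, $\Sigma$ occurs whenever $a\in\Lambda$. For $t=1$ and $x^1\in\proj\Lambda$, take a constant $b$ with $(x^1,b)\in\Lambda$. For $t<1$, use (D2) to choose $b$ with $(r,b(r))\in\Lambda$ for all $r\in G$.
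\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:zfc}: (b3)$\Rightarrow$(b1) and (a3)$\Rightarrow$(a1)}]
Let $H\subseteq\bR$ be $\Sig$, and choose a coanalytic $\Lambda\subseteq\cK$ with projection $H$. By Lemma \ref{lem:value},
\[
v(1,(r,0,1),0)=\ind_H(r),\qquad r\in\bR.
\]
So (b3) makes $H$ Lebesgue measurable.

Next let $H\subseteq\bR$ be $\Del$. Choose coanalytic sets $\Lambda_0\subseteq\bR\times[0,\frac13]$ and $\Lambda_1\subseteq\bR\times[\frac23,1]$ with projections $H$ and $\bR\setminus H$, and let $\Lambda=\Lambda_0\cup\Lambda_1$. Then $\proj\Lambda=\bR$, so $v$ is Borel on all of $S$ by Lemma \ref{lem:value}.

Start from $y_0=(0,(0,0,1),0)$. A strategy with $\xi=0$ and $\tau=2$ has
\[
M_1=v(1,(W_1,0,1),0)=1.
\]
Under (a3), the identity \eqref{eq:dpp} at the deterministic time $1$ therefore gives $v(y_0)=1$. On the other hand $v(y_0)=\bP(W_1\in G)$, so $\bR\setminus G$ is Lebesgue null. Intersecting the $\sigma$-compact set that projects onto $G$ with the two closed strips, we can write $G=G_0\cup G_1$ with $G_0\subseteq H$ and $G_1\subseteq\bR\setminus H$ both $\sigma$-compact. Hence $H\setminus G_0\subseteq\bR\setminus G$ is null, and $H$ is Lebesgue measurable.
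\end{proof}

\appendix
\section{Measurability}

\begin{lemma}\label{lem:L0}
Let $\lambda$ be a finite Borel measure on a Polish space $E_0$, let $E$ be Polish, and let $L^0=L^0(E_0,\lambda;E)$.
\begin{itemize}
\item[(i)] There is a Borel map $e:L^0\times E_0\to E$ such that $e(\varphi,\cdot)=\varphi$ a.e.\ for every $\varphi\in L^0$.
\item[(ii)] If $A$ is a measurable space and $F:A\times E_0\to E$ is measurable, then $a\mapsto F(a,\cdot)$ is a measurable map into $L^0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a complete metric $d_E\le1$ on $E$, and metrise $L^0$ by $\int d_E(\varphi,\varphi')\,\ud\lambda$. Let $(\varphi_i)$ be a dense sequence of Borel maps. Let $i_n(\varphi)$ be the least $i$ such that $\varphi_i$ is at distance less than $2^{-n}$ from $\varphi$. Each $i_n$ is Borel, and $\varphi_{i_n(\varphi)}\to\varphi$ a.e.\ because the distances are summable. Define $e$ as this limit where it exists, and as a fixed point of $E$ elsewhere. This proves (i). For (ii), the distance from $F(a,\cdot)$ to each $\varphi_i$ is measurable in $a$ by Fubini's theorem.
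\end{proof}

Let $\mathfrak A$ denote the $\sigma$-algebra generated by the analytic sets of the space under consideration.

\begin{lemma}\label{lem:meas}
\begin{itemize}
\item[(i)] The set $\{(y,w):w\in\cW_y\}$ is Borel. The maps $k_u$, $\Theta_u$, $*_u$, $\Delta_n$, $Y_u$ and $L_u$ are jointly Borel in all their arguments.
\item[(ii)] The maps $\rho$, $R$ and $N_u$ are $\mathfrak A$-measurable in their arguments, and $J$ is $\mathfrak A$-measurable on $\Adm$. If $\cO$ is closed, they are all Borel.
\item[(iii)] The pairs that exit at once form an analytic set. The proper pairs form a set in $\mathfrak A$, on which the tag is $\mathfrak A$-measurable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Evaluation is jointly Borel on $[0,T]\times\bG$, and Lemma \ref{lem:L0} provides a jointly Borel version of $(s,\alpha)\mapsto\alpha_s$. By left-continuity, variations and suprema can be computed along rational times and endpoints. In particular $\xi\mapsto\ud\xi^\pm$ are Borel kernels on the Borel set of paths of bounded variation. Integrating by parts turns the Riemann--Stieltjes integral in $\Delta_n$ into a boundary term and a Lebesgue integral. The assertions now follow from Fubini's theorem for kernels and Lemma \ref{lem:L0}(ii).

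(ii) We have $\rho<r$ if and only if $r>T$ or $(X_s,Z_s)\notin\cO$ for some $s\in[t,T]$ with $s<r$. So $\{(y,w,r):\rho<r\}$ is analytic, and $\rho$ is $\mathfrak A$-measurable. If $\cO$ is closed, left-continuity allows us to restrict $s$ to $\{t\}\cup\bD$, and $\rho$ is Borel. The maps $R$ and $N_u$ are Borel functions of $(u,y,w,\rho)$.

Consider the sets $A\subseteq\Adm\times\Omega$ in $\mathfrak A$ for which $(y,\pi)\mapsto\bP(A_{(y,\pi)})$ is $\mathfrak A$-measurable. They form a Dynkin system. By (D1) it contains the analytic sets, which are stable under intersection, so it is all of $\mathfrak A$. Integration in $\omega$ therefore preserves $\mathfrak A$-measurability. It also preserves Borel measurability. Apply this to the positive and negative parts of $R(y,e(\pi,\omega))$.

(iii) The set $\{(y,\pi,\omega):\rho(y,e(\pi,\omega))=t\}$ is the intersection over $n$ of the analytic sets $\{\rho<t+1/n\}$. By (D1), the pairs for which its section has probability one form an analytic set. The condition $\bP(\tau\wedge\rho>t)=1$ defines a set in $\mathfrak A$, by the argument in (ii). On that set $X_{t+}$ and $Z_{t+}$ equal their expectations, which are Borel in $(y,\pi)$. The measurability of the tag then follows from that of $J$.
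\end{proof}

\end{document}
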